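\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\Vcl}{V_{\mathrm{cl}}}
\newcommand{\dVcl}{\dot V_{\mathrm{cl}}}
\newcommand{\Fcl}{F_{\mathrm{cl}}}
\newcommand{\Zcl}{\mathcal Z_{\mathrm{cl}}}
\newcommand{\Dcl}{\mathcal D_{\mathrm{cl}}}

\title{\bfseries Transversal Passivity: A First-Order Proof of the\\
Restricted Net-Dissipation Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
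\maketitle

\begin{abstract}
This paper gives a short proof of the restricted net-dissipation criterion of
Yue and Zelazo for two transversally passive systems in well-posed
negative-adjoint feedback. The criterion concerns a compact manifold of feasible
states inside an invariant manifold, and assumes that a net quadratic form is
positive on the directions tangent to the second and normal to the first. It
yields a local dissipation margin, port convergence under compact confinement,
and, for a single feasible state with quadratic storage bounds, local
exponential convergence on the invariant manifold. The original proof combines
uniform second-order expansions with a curvature estimate. We instead write the
net dissipation as a constant quadratic form in the port errors and linearize
these errors in one chart. The margin then follows from a single chain of
inequalities, and the convergence statements need only scalar estimates and the
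continuation theorem for differential equations. All conclusions are retained,
and the $C^2$ hypotheses on the port errors and on the two manifolds are reduced
to $C^1$.
\end{abstract}

\section{Introduction}

We are concerned with feedback loops whose port signals must be driven to given
manifolds but may move freely along them. Federated training of
overparameterized models~\cite{YZ} and formation control with nonzero
equilibrium forces~\cite{YZformation} are two examples.

For such problems, Yue and Zelazo~\cite{YZ} introduced \emph{transversal
passivity}, a dissipation inequality~\cite{Willems} in the displacements of the
ports from their targets. When two transversally passive systems are
interconnected, their supplies leave a residual of indefinite sign. The
convergence theory of~\cite{YZ} culminates in the restricted net-dissipation
criterion~\cite[Theorem~3]{YZ}, which applies even when this residual has the
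same order as the dissipation. We take this criterion to be the main theorem of
that work. It relies on the other two theorems of~\cite{YZ}, so we prove all
three, under the same numbers, and assume no result from that paper.

The static part of the criterion is a quadratic growth estimate, and such
estimates are well studied. Bonnans and Ioffe~\cite{BonnansIoffe} and Ma et
al.~\cite{Ma} gave second-order conditions for growth near nonisolated minima.
Rebjock and Boumal~\cite[Proposition~2.3]{RB} derived it for $C^2$ Morse--Bott
functions by Taylor expansion. Nearest to our method is the proof by
Feehan~\cite[Section~4]{Feehan} of the {\L}ojasiewicz inequality for Morse--Bott
functions, which flattens the critical manifold and applies the mean value
theorem to the gradient. We apply the same device to the port errors, inside the
invariant manifold. For the dynamics, we use the known principle that a
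square-integrable Lipschitz function tends to zero~\cite{Tao}, in a direct form
like those of Farkas and Wegner~\cite{FW}, and the standard Lyapunov estimate
for exponential stability~\cite[Theorem~4.10]{Khalil}.

The only earlier proof of the criterion known to us is the original one. It
compares a state on the invariant manifold $\cH$ with the nearest point of the
feasible manifold $\cK$, and so meets two difficulties. First, the base point
moves with the state, which calls for second-order expansions that are uniform
over $\cK$. Second, the chord between the two points need not be tangent to
$\cH$, so it must be projected, and the error controlled by curvature bounds,
before the hypothesis applies. Both can be avoided, because the margin requires
only an \emph{upper} bound on the distance to $\cK$, and any point of $\cK$
supplies one. We take the point obtained by setting the transverse coordinate of
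a fixed chart to zero. That coordinate lies exactly in the subspace on which
positivity is assumed.

The contribution has three parts. (i) We derive the margin from the positivity
hypothesis by one linearization. This needs only $C^1$ port errors and $C^1$
manifolds $\cK\subseteq\cH$, and it gives every margin constant below the
positivity constant. (ii) Under the confinement and storage hypotheses
of~\cite{YZ}, we obtain convergence without a separate confinement proposition,
Barbalat's lemma, or an auxiliary sublevel set. (iii) We exhibit an
interconnection that satisfies our hypotheses but not the original ones. The
tools are classical; what is new is the shorter route to the criterion and the
resulting drop in regularity.

Section~\ref{sec:prelim} states the calculus facts that we use, and
Section~\ref{sec:feedback} describes the closed loop. The criterion is proved in
Section~\ref{sec:convergence}. Section~\ref{sec:case} contains the example, and
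Section~\ref{sec:conclusion} closes the paper.

\subsubsection*{Notation}
Norms are Euclidean, with the operator norm for matrices. We write $\dd_xG[v]$
for the derivative of $G$ at $x$ in the direction $v$, and $\dist(x,S)$ for the
distance from $x$ to a set $S$. Submanifolds are embedded and have no boundary;
$T_p\cM$ is the tangent space of $\cM$ at $p$, and $N_p\cM:=(T_p\cM)^\perp$. In
coordinates $(a,b)$, the symbol $o(\|b\|^k)$ denotes a term of norm at most
$\omega(a,b)\|b\|^k$, where $\omega(a,b)\to0$ as $(a,b)\to0$.

\section{Preliminaries}\label{sec:prelim}
This section records three textbook facts: a choice of coordinates, a
linearization in those coordinates, and the continuation of solutions.

\subsection{Adapted Coordinates}
The following lemma is a normalized slice chart~\cite[Chapter~5]{Lee}.

\begin{lemma}[Adapted coordinates]\label{lem:chart}
Let $\cK\subseteq\cH$ be $C^1$ submanifolds of $\R^n$, let $p\in\cK$, and put
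$A:=T_p\cK$ and $B:=T_p\cH\cap N_p\cK$. There is a $C^1$ diffeomorphism
$\varphi$ from a ball about $0$ in $A\times B$ onto a neighborhood of $p$ in
$\cH$ such that
\[
\varphi(0)=p,\qquad \dd_0\varphi[(a,b)]=a+b,\qquad \varphi(a,0)\in\cK .
\]
\end{lemma}
\begin{proof}
Take local parametrizations $\psi$ of $\cH$ and $\chi$ of $\cK$ that send $0$ to
$p$. After linear changes of variables, they are defined near $0$ in
$T_p\cH=A\oplus B$ and in $A$, and their differentials at $0$ are the
inclusions. The $C^1$ map $\theta(a,b):=\psi^{-1}(\chi(a))+b$ has differential
$(a,b)\mapsto a+b$ at $0$, so it is a diffeomorphism near $0$ by the inverse
function theorem. Set $\varphi:=\psi\circ\theta$; then $\varphi(a,0)=\chi(a)$.
\end{proof}

For every $C^1$ map $G$ on this ball, continuity of the differential at $0$
gives
\begin{equation}\label{eq:mvt}
G(a,b)-G(a,0)=\int_0^1\dd_{(a,tb)}G[(0,b)]\,\dd t=\dd_0G[(0,b)]+o(\|b\|).
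\end{equation}

\subsection{Maximal Solutions}
Let $F$ be a locally Lipschitz vector field on an open set
$\mathcal G\subseteq\R^n$. From each point of $\mathcal G$ there is a unique
\emph{maximal solution in} $\mathcal G$, say $x:[0,T)\to\mathcal G$, of
$\dot x=F(x)$. The \emph{continuation theorem} states that $T=\infty$ whenever
this solution lies in a compact subset of
$\mathcal G$~\cite[Theorem~3.3]{Khalil}. We always take for $\mathcal G$ the set
on which our estimates hold, so that no exit time has to be examined.

\section{Feedback Interconnection and Net Dissipation}\label{sec:feedback}
In this section we recall the setting of~\cite{YZ} and express the net
dissipation through one constant quadratic form.

\subsection{Closed-loop Dissipation}
For $i=1,2$, let $\Sigma_i$ be the system $\dot x_i=f_i(x_i,u_i)$,
$y_i=h_i(x_i,u_i)$, where $x_i\in\R^{n_i}$ and $u_i,y_i\in\R^{m_i}$ range over
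open sets, $f_i$ is locally Lipschitz, and $h_i$ is $C^1$. Each port
$\zeta\in\{u_1,y_1,u_2,y_2\}$ has a smooth target submanifold $\cM_\zeta$ and an
open tubular neighborhood $\mathcal N_\zeta$ with a smooth nearest-point
projection $r_\zeta:\mathcal N_\zeta\to\cM_\zeta$. Its transverse error is
$e_\zeta:=\zeta-r_\zeta(\zeta)$.

\begin{definition}[Transversal passivity~\cite{YZ}]
The system $\Sigma_i$ is transversally passive, with a $C^1$ storage $V_i\geq0$
and indices $\varepsilon_i,\gamma_i\geq0$, if
\begin{equation}\label{eq:tp}
\dd_{x_i}V_i[f_i(x_i,u_i)]\leq\langle e_{u_i},e_{y_i}\rangle
-\varepsilon_i\|e_{y_i}\|^2-\gamma_i\|e_{u_i}\|^2
\end{equation}
whenever $u_i\in\mathcal N_{u_i}$ and $y_i=h_i(x_i,u_i)\in\mathcal N_{y_i}$.
\end{definition}

The standing hypotheses of~\cite{YZ}, which are in force from here on, are the
following.

\begin{assumption}[Well-posed feedback]\label{ass:standing}
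Both systems are transversally passive and are coupled by
$u_1=-\Gamma^\top y_2$ and $u_2=\Gamma y_1$, with
$\Gamma\in\R^{m_2\times m_1}$. On an open set $\mathcal X_\Gamma$ of states
$x=(x_1,x_2)$, these relations determine the four ports uniquely as $C^1$
functions of $x$.
\end{assumption}

The closed-loop vector field $\Fcl:=(f_1,f_2)$ is then locally Lipschitz on
$\mathcal X_\Gamma$, and the output map $h_\Gamma:=(y_1,y_2)$ is $C^1$. Put
$\Vcl:=V_1+V_2$ and $\dVcl(x):=\dd_x\Vcl[\Fcl(x)]$. The feasible outputs, the
feasible states, and the distance to feasibility are
\begin{gather*}
\mathcal F_\Gamma:=\{(y_1,y_2)\in\cM_{y_1}\times\cM_{y_2}:
\Gamma y_1\in\cM_{u_2},\ -\Gamma^\top y_2\in\cM_{u_1}\},\\
\Zcl:=h_\Gamma^{-1}(\mathcal F_\Gamma),\qquad
d_\Gamma(x):=\dist(h_\Gamma(x),\mathcal F_\Gamma).
\end{gather*}
Every port is within $\max\{1,\|\Gamma\|\}\,d_\Gamma(x)$ of its target. Hence
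$d_\Gamma(x(t))\to0$ implies \emph{port convergence}, meaning that all four
ports approach their targets.

Let $\Dcl\subseteq\mathcal X_\Gamma$ be the open set of states at which each
port lies in its tubular neighborhood. As a function of the state, the stacked
error
\[
E:=(e_{u_1},e_{y_1},e_{u_2},e_{y_2})
\]
is $C^1$ on $\Dcl$ and vanishes on $\Zcl$. The dissipation and the residual
supply are
\[
Q:=\sum_{i=1}^2\bigl(\varepsilon_i\|e_{y_i}\|^2+\gamma_i\|e_{u_i}\|^2\bigr),
\qquad
s_\delta:=\sum_{i=1}^2\langle e_{u_i},e_{y_i}\rangle .
\]
Thus the \emph{net dissipation} is $Q-s_\delta=q(E)$, where
\[
q(\mu_1,\eta_1,\mu_2,\eta_2):=\sum_{i=1}^2\bigl(\varepsilon_i\|\eta_i\|^2
+\gamma_i\|\mu_i\|^2-\langle\mu_i,\eta_i\rangle\bigr)
\]
is a quadratic form that does not depend on the state. The compatibility defects
of the two channels are $\delta_{fc}:=e_{u_2}-\Gamma e_{y_1}$ and
$\delta_{rc}:=e_{u_1}+\Gamma^\top e_{y_2}$. The first theorem of~\cite{YZ} is
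immediate, and we give its original argument for completeness.

\begin{theorem}[Closed-loop dissipation]\label{thm:dissipation}
On $\Dcl$, we have $\dVcl\leq s_\delta-Q$ and
$s_\delta=\langle\delta_{rc},e_{y_1}\rangle+\langle\delta_{fc},e_{y_2}\rangle$.
\end{theorem}
\begin{proof}
The inequality is the sum of~\eqref{eq:tp} over $i$. The identity holds because
$\langle\Gamma^\top e_{y_2},e_{y_1}\rangle=\langle\Gamma e_{y_1},e_{y_2}\rangle$.
\end{proof}

\subsection{The Net Quadratic Form}
For $p\in\Zcl$, define the symmetric matrix $H_p$ by
\begin{equation}\label{eq:Hp}
v^\top H_pv:=q(\dd_pE[v]).
\end{equation}

\begin{remark}[Agreement with the original form]\label{rem:agreement}
In~\cite{YZ}, the output errors and the defects are assumed $C^2$, which makes
$E$ of class $C^2$, and the net form is $\tfrac12\nabla^2Q(p)-R_p$, where $R_p$
is symmetric and
\[
v^\top R_pv:=\langle\dd_p\delta_{rc}[v],\dd_pe_{y_1}[v]\rangle
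+\langle\dd_p\delta_{fc}[v],\dd_pe_{y_2}[v]\rangle
=\sum_{i=1}^2\langle\dd_pe_{u_i}[v],\dd_pe_{y_i}[v]\rangle .
\]
The last equality is the cancellation used in Theorem~\ref{thm:dissipation}.
Since $E(p)=0$, the product rule gives
$\tfrac12v^\top\nabla^2Q(p)v=\sum_i(\varepsilon_i\|\dd_pe_{y_i}[v]\|^2
+\gamma_i\|\dd_pe_{u_i}[v]\|^2)$. Subtracting these two formulas, both noted
in~\cite{YZ}, shows that $\tfrac12\nabla^2Q(p)-R_p$ is the
matrix~\eqref{eq:Hp}.
\end{remark}

\section{Port Convergence from First-Order Estimates}\label{sec:convergence}
We first show that a dissipation margin and compact confinement give port
convergence, and then derive the margin from the positivity of $H_p$.

Fix an open set $\cO\subseteq\Dcl$ and let
$\mathcal L_c:=\{x\in\cO:\Vcl(x)\leq c\}$. Following~\cite{YZ}, we call
$\cH\subseteq\cO$ a \emph{restriction} if every maximal solution in $\cO$ of
$\dot x=\Fcl(x)$ that starts in $\cH$ lies in $\cH$. Level sets of conserved
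quantities are examples. To \emph{shrink} $\cO$ is to replace it by an open
subset and to intersect $\cH$ with that subset, which again gives a restriction.

\subsection{Convergence under a Dissipation Margin}

\begin{theorem}[Port convergence]\label{thm:convergence}
Let $\cH$ be a restriction on which $\dVcl\leq0$, and let
$x_0\in\mathcal L_c\cap\cH$. Assume that $\mathcal L_c\cap\cH$ lies in a compact
set $\mathcal A\subseteq\cO$, and that $\dVcl\leq-\alpha d_\Gamma^2$ on
$\mathcal L_c\cap\cH$ for some $\alpha>0$. Then the solution from $x_0$ exists
for all $t\geq0$, stays in $\mathcal L_c\cap\cH$, and satisfies
$d_\Gamma(x(t))\to0$.
\end{theorem}
\begin{proof}
The maximal solution in $\cO$ lies in $\cH$, so $\Vcl$ does not increase along
it. It therefore lies in $\mathcal L_c\cap\cH\subseteq\mathcal A$ and exists for
all $t\geq0$ by the continuation theorem. Moreover, $\Vcl(x(t))$ decreases to a
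limit $V_\infty\geq0$. Let $M>0$ bound $\|\dd_xh_\Gamma[\Fcl(x)]\|$ on
$\mathcal A$. Then $\sigma(t):=d_\Gamma(x(t))$ is $M$-Lipschitz, and so
\[
\Vcl(x(t))-V_\infty\geq\alpha\int_0^\infty\sigma(t+s)^2\,\dd s
\geq\alpha\int_0^{\sigma(t)/M}\bigl(\sigma(t)-Ms\bigr)^2\,\dd s
=\frac{\alpha}{3M}\,\sigma(t)^3 .
\]
The left-hand side tends to zero.
\end{proof}

The margin in~\cite[Theorem~2]{YZ} is written as
$\dVcl\leq-W\leq-\alpha d_\Gamma^2$ with a continuous function $W$, so that
theorem is included.

\subsection{Net Dissipation on a Restriction}
We can now prove the main result. By Remark~\ref{rem:agreement}, the hypotheses
of~\cite[Theorem~3]{YZ} imply those below.

\begin{theorem}[Restricted net-dissipation criterion]\label{thm:main}
Under Assumption~\ref{ass:standing}, let $\cH\subseteq\cO$ be a restriction and
let $\cK\subseteq\cH\cap\Zcl$ be nonempty and compact. Assume that $\cH$ and
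$\cK$ are $C^1$ submanifolds and that, for some $\lambda>0$,
\begin{equation}\label{eq:positivity}
v^\top H_pv\geq\lambda\|v\|^2
\qquad\text{for all }p\in\cK\text{ and }v\in T_p\cH\cap N_p\cK .
\end{equation}
Fix any $\kappa\in(0,\lambda)$. Once $\cO$ is shrunk to a small enough open
neighborhood of $\cK$, the following hold.

\emph{(i) Net margin.} For some $L>0$ and all $x\in\cH$,
\begin{equation}\label{eq:margin}
Q(x)-s_\delta(x)\geq\kappa\dist(x,\cK)^2\geq\frac{\kappa}{L^2}\,d_\Gamma(x)^2 .
\end{equation}

\emph{(ii) Port convergence.} If the closure of $\mathcal L_c\cap\cH$ is compact
and contained in $\cO$, then each solution starting in $\mathcal L_c\cap\cH$
exists for all $t\geq0$ and satisfies $d_\Gamma(x(t))\to0$.

\emph{(iii) Local exponential convergence.} Assume that $\cK=\{p\}$ and that,
for some $c_1,c_2>0$ and all $x\in\cH$ near $p$,
\begin{equation}\label{eq:storage}
c_1\|x-p\|^2\leq\Vcl(x)-\Vcl(p)\leq c_2\|x-p\|^2 .
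\end{equation}
Then each solution starting in $\cH$ close enough to $p$ exists and stays in
$\cO$ for all $t\geq0$, satisfies $d_\Gamma(x(t))\to0$, and obeys
\begin{equation}\label{eq:exponential}
\|x(t)-p\|\leq\sqrt{c_2/c_1}\;e^{-\kappa t/(2c_2)}\,\|x(0)-p\| .
\end{equation}
\end{theorem}

\begin{proof}
(i) Fix $p\in\cK$ and take $\varphi$ from Lemma~\ref{lem:chart}. Write a point
$x\in\cH$ near $p$ as $x=\varphi(a,b)$, and put $z:=\varphi(a,0)$. Then
$z\in\cK$, so $E(z)=0$. Applying~\eqref{eq:mvt} to $\varphi$ and to
$E\circ\varphi$ gives, as $x\to p$,
\begin{equation}\label{eq:linearization}
x-z=b+o(\|b\|),\qquad E(x)=\dd_pE[b]+o(\|b\|).
\end{equation}
Since $q$ is a fixed quadratic form and $b\in T_p\cH\cap N_p\cK$, we obtain
from~\eqref{eq:Hp} and~\eqref{eq:positivity} that
\begin{equation}\label{eq:key}
\begin{aligned}
Q(x)-s_\delta(x)-\kappa\dist(x,\cK)^2
&\geq q(E(x))-\kappa\|x-z\|^2\\
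&=b^\top H_pb-\kappa\|b\|^2+o(\|b\|^2)
\;\geq\;(\lambda-\kappa)\|b\|^2+o(\|b\|^2).
\end{aligned}
\end{equation}
The last expression is nonnegative for all $x\in\cH$ in some open neighborhood
$\cO_p\subseteq\cO$ of $p$. The first inequality of~\eqref{eq:margin} therefore
holds once $\cO$ is shrunk into $\bigcup_{p\in\cK}\cO_p$.

As $\cK$ is compact, we may also require $\cO$ to lie in a compact subset of
$\mathcal X_\Gamma$. There, the locally Lipschitz function $d_\Gamma$ has a
Lipschitz constant $L>0$. It vanishes on $\cK$, so
$d_\Gamma(x)\leq L\dist(x,\cK)$, which is the second inequality.

(ii) By Theorem~\ref{thm:dissipation} and (i),
$\dVcl\leq-(\kappa/L^2)d_\Gamma^2\leq0$ on $\cH$. Apply
Theorem~\ref{thm:convergence}.

(iii) Choose an open ball $\mathcal B\subseteq\cO$, with center $p$ and radius
$\rho$, such that~\eqref{eq:storage} holds on $\cH\cap\mathcal B$. Let
$x(0)\in\cH\cap\mathcal B$ satisfy $\sqrt{c_2/c_1}\,\|x(0)-p\|<\rho$. The
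maximal solution in $\mathcal B$ lies in $\cH$. By
Theorem~\ref{thm:dissipation}, (i), and~\eqref{eq:storage}, the function
$U(t):=\Vcl(x(t))-\Vcl(p)$ satisfies
$\dot U\leq-\kappa\|x-p\|^2\leq-(\kappa/c_2)U$. Hence
\[
c_1\|x(t)-p\|^2\leq U(t)\leq e^{-\kappa t/c_2}U(0)
\leq c_2e^{-\kappa t/c_2}\|x(0)-p\|^2
\]
on the whole interval of existence. This is~\eqref{eq:exponential}, and it keeps
the solution in a closed ball about $p$ of radius less than $\rho$. By the
continuation theorem, the solution exists for all $t\geq0$. Finally,
$d_\Gamma(x(t))\leq L\|x(t)-p\|\to0$.
\end{proof}

Part (iii) of~\cite[Theorem~3]{YZ} also assumes that $\Fcl(p)=0$ and that $\cH$
is relatively closed. Neither assumption was needed above. The proof also covers
the variant of the criterion that is stated after that theorem and used in the
case study of~\cite{YZ}.

\begin{remark}[Other dissipation terms]
Let $W_0:\cO\to\R_{\geq0}$ be $C^2$, vanish on $\cK$, and satisfy
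$\dVcl\leq s_\delta-W_0$. Then Theorem~\ref{thm:main} holds with $W_0$ in place
of $Q$ and with $H_p:=\tfrac12\nabla^2W_0(p)-R_p$. Indeed, the point $z$ in the
proof minimizes $W_0$, so $W_0(z)=0$ and $\nabla W_0(z)=0$. Taylor's formula at
$z$, continuity of $\nabla^2W_0$ at $p$, and~\eqref{eq:linearization} give
$W_0(x)=\tfrac12b^\top\nabla^2W_0(p)b+o(\|b\|^2)$. Also,
$s_\delta(x)=b^\top R_pb+o(\|b\|^2)$ by~\eqref{eq:linearization}.
Thus~\eqref{eq:key} holds with $W_0-s_\delta$ in place of $Q-s_\delta=q(E)$. The
rest is unchanged, with the assumed inequality in the role of
Theorem~\ref{thm:dissipation}.
\end{remark}

Table~\ref{tab:comparison} lists the steps of the original proof and what takes
their place.

\begin{table}[ht]
\centering
\caption{The two proofs of the restricted net-dissipation criterion.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lp{8.3cm}p{5.7cm}@{}}
\toprule
Part & Proof in~\cite{YZ} & Present proof\\
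\midrule
(i) & Cubic remainder bound for $s_\delta$ (Proposition~5) and second-order
expansion of $Q$, both uniform on $\cK$
& Linearization~\eqref{eq:linearization} at one point\\[2pt]
(i) & Nearest-point projection onto $\cK$, finite cover by slice charts, uniform
curvature bound, and comparison of a chord with its tangential projection
& One slice chart and $\dist(x,\cK)\leq\|x-z\|$\\[2pt]
(ii) & Exit time, continuation, and uniform continuity (Proposition~6), then
Barbalat's lemma
& Continuation and one integral\\[2pt]
(iii) & Auxiliary compact sublevel set, Proposition~6 again, then a differential
inequality
& The same differential inequality, which itself confines the solution\\
\bottomrule
\end{tabular}
\end{table}

\section{Case Study: A Coupling Without Second Derivatives}\label{sec:case}
This section shows that the reduction from $C^2$ to $C^1$ enlarges the scope of
the criterion. The example is small enough to be checked by hand.

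\emph{Model and targets.} Let $\Sigma_1$ be the pair of integrators
$\dot w=u_1$, $y_1=w\in\R^2$. Let $\Sigma_2$ be the static map $y_2=g(u_2)$,
where $g(s):=s(1+|s|^{1/2})$ is $C^1$ but not $C^2$, and let
$\Gamma=[\,1\ \ {-1}\,]$. Take $\cM_{y_1}=\{w_1=0\}$ and let the other three
targets be $\{0\}$. We use $\mathcal N_{u_2}=(-\tfrac14,\tfrac14)$ and the whole
signal space for the other tubular neighborhoods. Then~\eqref{eq:tp} holds for
$\Sigma_1$ with $V_1=\tfrac12w_1^2$ and zero indices. It holds for $\Sigma_2$
with $V_2=0$, $\varepsilon_2=\tfrac23$, and $\gamma_2=0$, because
$sg(s)\geq\tfrac23g(s)^2$ for $|s|<\tfrac14$.

\emph{Net dissipation.} In closed loop, $Q=\tfrac23g(w_1-w_2)^2$ and
$s_\delta=-w_2\,g(w_1-w_2)$. The sum $w_1+w_2$ is conserved, so
$\cH=\{(\tau,-\tau):|\tau|<\tfrac18\}$ is a restriction in $\cO=\Dcl$, and we
take $\cK=\{0\}$. At $w=(\tau,-\tau)$,
\[
s_\delta(w)=\|w\|^2+2\sqrt2\,|\tau|^{5/2},\qquad
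w^\top H_0w=\tfrac43\|w\|^2-\|w\|^2=\tfrac13\|w\|^2,\qquad
\Vcl(w)=\tfrac14\|w\|^2 .
\]
The residual has a nonzero quadratic part and a remainder of order $5/2$, so the
cubic remainder bound used in~\cite{YZ} does not hold here.
Theorem~\ref{thm:main} applies with $\lambda=\tfrac13$ and $c_1=c_2=\tfrac14$,
and it certifies local exponential convergence to the origin on $\cH$.

\section{Conclusion}\label{sec:conclusion}
We proved the restricted net-dissipation criterion of Yue and Zelazo from one
linearization in adapted coordinates and two scalar estimates along solutions.
Second derivatives are unnecessary because the net dissipation is already
quadratic in the port errors. Uniform geometric estimates are unnecessary
because the margin can be checked near one feasible state at a time, against any
convenient point of $\cK$. As in the original criterion, the conclusions are
local, and convergence requires compact confinement or quadratic storage bounds.

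\end{document}
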